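# Opinion dynamics on sparse signed graphs: Beyond the graphon equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines all the limits that the repelling opinion dynamics can have on sparse signed graphs that converge in cut norm to a bounded signed graphon. Let the graphs have $n$ nodes and degree scale $\Delta$, with $\log n\ll\Delta\ll n$. The weak limits are exactly the self-adjoint, mean-preserving, positive mixtures of exponentials whose initial rate of decay does not exceed that of the graphon dynamics. They include equations with memory. In particular, after adding a vanishing fraction of edges, an Erdős–Rényi graph can reproduce the dynamics of any signed graphon. If degrees are capped at $D$, with $\Delta\ll D\le n$, and the Laplacians stay bounded below, the threshold for the number of modified edges is $n+n\Delta^2/D$. We also give a kernel in weak $L^2$ whose sampled graphs, for $\sqrt{n\log n}\ll\Delta\ll n$, reach consensus but converge to the wrong equation. For kernels in $L^2$ this is impossible as long as the Laplacians are bounded below.

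## I. Introduction

Antagonism in a social network is commonly described by a signed graph, on which opinions follow either the *opposing* or the *repelling* rule [1]. When the network is large, one would like to replace it by its graphon and solve a single limit equation.

Prisant, Garin and Frasca [2] justified this replacement for both rules on dense graphs. Their error bound uses the operator norm, which for dense graphs defines the same convergence as the cut norm. In [3] they extended the result to sparse graphs, assuming convergence in operator norm and a maximum degree of the order of the degree scale $\Delta_n$. Sparse graph limits, however, are defined by the cut norm and allow for hubs and unbounded kernels [4]. We ask how much of the approximation survives in that setting.

For the opposing rule, convergence in cut norm is enough (Proposition 1). For the repelling rule we prove three results.

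First, we find how many edges it takes to change the limit (Theorem 1). Start from any sparse sequence that satisfies the two assumptions of [3], and allow degrees up to $D_n$, where $\Delta_n\ll D_n\le n$. Modifying $o(n+n\Delta_n^2/D_n)$ edges leaves the limit unchanged, provided the Laplacians stay bounded below. With any budget of larger order, one can impose any *admissible flow*, a class that depends on the graphon only through one inequality at time zero.

Second, for $\log n\ll\Delta_n\ll n$, the admissible flows are exactly the limits compatible with convergence in cut norm to a given bounded graphon (Theorem 2).

Third, the same phenomenon occurs in graphs sampled from an explicit kernel in weak $L^2$, when $\sqrt{n\log n}\ll\Delta_n\ll n$. For Laplacians that are bounded below, the integrability exponent $2$ is sharp (Theorem 3).

*Related work.* Continuum limits of Laplacian dynamics on dense graphs were established by Medvedev [5], and the repelling rule on piece-wise constant graphons was studied in [6]. The closest results are those of [2], [3]. For nonnegative weights, sampling from unbounded kernels is treated in [7], and convergence in cut norm under a degree bound in [8]. In these works the limit is the graphon equation.

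Three ideas used below come from other areas. Tartar [9] showed that weak limits of evolution equations can have memory. Camar-Eddine and Seppecher [10] characterized all the limits of diffusion energies by assembling elementary interactions, and our proof follows a similar plan. Eliminating auxiliary nodes by a Schur complement is Kron reduction; see [11] for signed Laplacians. To our knowledge, the classification for a prescribed graphon, its realization by graphs with weights $\pm1$, and the two thresholds are new.

*Outline.* Section II fixes the models and the notions of convergence. Section III proves the edge threshold and the classification. Section IV deals with sampled graphs. Section V works out an example with one hub, and Section VI concludes.

## II. Opinion dynamics on sparse graphs and graphons

### A. The two models

Let $I=[0,1]$ and $H=L^2(I)$, with norm $\|\cdot\|$, and let $H^\circ$ be the subspace of functions with zero mean. Let $H_n\cong\mathbb R^n$ consist of the functions that are constant on each $I_i=(\frac{i-1}n,\frac in]$, and let $P_n$ be the orthogonal projection onto it. We identify node $i$ with $I_i$. We also use $\|\cdot\|$ for operator norms, $f\otimes h$ for the operator $\phi\mapsto\langle h,\phi\rangle f$, and $x_n\ll y_n$ for $x_n/y_n\to0$.

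A *kernel* is a symmetric integrable function on $I^2$. A *signed graphon* is a kernel with values in $[-1,1]$. For a kernel $W$, set
$$T_Wf(x)=\int_IW(x,y)f(y)\,dy,\qquad d_W=T_W1,\qquad L_W=d_W-T_W .$$
The repelling dynamics is $\dot u=-L_Wu$. The opposing dynamics is $\dot u=-(d_{|W|}-T_W)u$.

Throughout, $\Delta_n=n\varepsilon_n$ satisfies $1\ll\Delta_n\ll n$. A signed graph $G_n$ has a symmetric adjacency matrix $A\in\{-1,0,1\}^{n\times n}$ with zero diagonal. Node $i$ has *degree* $\sum_j|A_{ij}|$ and *net degree* $\sum_jA_{ij}$. The kernel $W_n$ of the graph equals $A_{ij}/\varepsilon_n$ on $I_i\times I_j$, and $L_n$ is the restriction of $L_{W_n}$ to $H_n$. Thus $u_n(t)=e^{-tL_n}g_n$ solves
$$\dot u_i=\frac1{\Delta_n}\sum_jA_{ij}(u_j-u_i),$$
which is the scaling of [3].

For a self-adjoint $L$ with $L1=0$, let $\gamma(L)$ be the bottom of its spectrum on the orthogonal complement of $1$. The graph reaches consensus from every initial condition exactly when $\gamma(L_n)>0$.

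### B. Convergence of graphs

The cut norm is $\|U\|_\square=\sup_{|f|,|h|\le1}|\langle f,T_Uh\rangle|$. We say that $G_n$ *converges to $W$ in cut norm* if
$$\delta_n:=\|W_n^+-W^+\|_\square+\|W_n^--W^-\|_\square\to0,$$
where $\pm$ denotes positive and negative parts. Modifying $o(n\Delta_n)$ edges preserves this convergence. The assumptions of [3] are stronger.

**Definition 1 (Tame sequences).** A sequence $\bar G_n$ is *tame*, with limit the signed graphon $W$, if $\|T_{\bar W_n^\pm}-T_{W^\pm}\|\to0$ and all degrees are at most $K\Delta_n$ for a constant $K$. We set $\bar\gamma=\liminf_n\gamma(\bar L_n)$.

If $\Delta_n\gg\log n$, graphs sampled from any signed graphon with stochastic latent variables are almost surely tame, by [3, Sec. IV] and Chernoff's bound. For $W\equiv1$ these are Erdős–Rényi graphs. In that case $\|\bar L_n-(\mathrm{Id}-1\otimes1)\|\to0$, so $\bar\gamma=1$.

A tame sequence has $\|\bar L_n\|\le2K$. Since $\|L_Uf\|\le2\|T_U\|\|f\|_\infty$ and bounded functions are dense,
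$$H_n\ni f_n\to f\quad\Longrightarrow\quad\bar L_nf_n\to L_Wf. \tag{1}$$
In particular, $-2K\le\bar\gamma\le\gamma(L_W)$.

The opposing model needs no tameness. The following is a variant of the energy estimates of [2], [8].

**Proposition 1 (Opposing model).** Let $u_n,u$ solve the opposing dynamics on $G_n$ and on a signed graphon $W$, with initial conditions $|g_n|,|g|\le1$. Then $\|u_n(t)-u(t)\|^2\le\|g_n-g\|^2+8t\delta_n$.

*Proof.* For a bounded kernel $U$, the operator $N_U=d_{|U|}-T_U$ is positive semidefinite, and $\mathrm{Id}-hN_U$ is a contraction of $L^\infty$ for small $h>0$. Hence $|u_n|,|u|\le1$, and $\xi=u_n-u$ satisfies $\frac d{dt}\|\xi\|^2\le2|\langle\xi,(N_{W_n}-N_W)u\rangle|\le8\delta_n$. ∎

From now on we consider only the repelling model.

### C. Convergence of dynamics

**Definition 2 (Limit flow).** The sequence $G_n$ has *limit flow* $(S(t))_{t\ge0}$ if $e^{-tL_n}g_n\to S(t)g$ weakly in $H$ whenever $t\ge0$ and $H_n\ni g_n\to g$ in $H$.

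A limit flow can exist only if
$$L_n\succeq-c\quad\text{for some }c\ge0\text{ and all }n. \tag{2}$$
Indeed, suppose that along a subsequence there are unit eigenvectors $\phi_n$ with eigenvalues $\lambda_n\to-\infty$. Then $g_n=e^{\lambda_n/2}\phi_n\to0$, while $e^{-L_n}g_n$ is unbounded.

We use two standard tools. The first is Duhamel's estimate: for bounded self-adjoint $M,M'\succeq-c$,
$$\|e^{-tM}-e^{-tM'}\|\le te^{ct}\|M-M'\|. \tag{3}$$

**Lemma 1 (Trotter–Kurtz [12, Thm. 1.6.5]).** Let $M$ be self-adjoint and bounded below on a Hilbert space $\mathcal X$. Let $M_n\succeq-c$ be self-adjoint on $H_n$, and let $J_n:\mathcal X\to H_n$ be uniformly bounded linear maps. Suppose that for each $\xi$ in a core of $M$ there are $f_n\in H_n$ with
$$\|f_n-J_n\xi\|\to0,\qquad\|M_nf_n-J_nM\xi\|\to0 .$$
Then $\sup_{t\le T}\|e^{-tM_n}J_n\xi-J_ne^{-tM}\xi\|\to0$ for all $\xi\in\mathcal X$ and $T>0$.

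The continuous-time form stated here is [12, Thm. 1.6.1].

## III. Limits of solutions

In this section $W$ is a signed graphon. We derive a necessary condition on limit flows and then construct graphs for every flow that satisfies it.

### A. Admissible flows

**Definition 3 (Admissible flow).** A family $(S(t))_{t\ge0}$ of bounded self-adjoint operators on $H$ is *admissible for $W$, with lower edge $b\in\mathbb R$*, if $S(t)1=1$ and for every $f\in H^\circ$ there is a positive measure $\mu_f$ on $[b,\infty)$, of mass $\|f\|^2$, such that
$$\langle f,S(t)f\rangle=\int e^{-t\lambda}\,d\mu_f(\lambda),\qquad\int\lambda\,d\mu_f(\lambda)\le\langle f,L_Wf\rangle. \tag{4}$$

The graphon enters only through the last inequality. Any number below a lower edge is again a lower edge. For a bounded kernel $U$, the flow $e^{-tL_U}$ is admissible exactly when $L_U\preceq L_W$. This holds in particular if $U\le W$, because
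$$\langle f,L_Uf\rangle=\tfrac12\iint U(x,y)(f(x)-f(y))^2\,dx\,dy .$$

**Proposition 2 (Necessity).** If $G_n$ converges to $W$ in cut norm and has limit flow $S$, then $S$ is admissible for $W$.

*Proof.* The operator $S(t)$ is the weak limit of $e^{-tL_n}P_n$. It is therefore self-adjoint, fixes $1$, and has norm at most $e^{ct}$ by (2).

For bounded $f$, the inequality $e^{-t\lambda}\ge1-t\lambda$ gives
$$\langle P_nf,e^{-tL_n}P_nf\rangle\ge\|P_nf\|^2-t\langle P_nf,L_WP_nf\rangle-2t\delta_n\|f\|_\infty^2 .$$
Passing to the limit and using density, we obtain for every $f\in H$
$$\|f\|^2-t\langle f,L_Wf\rangle\le\langle f,S(t)f\rangle\le e^{ct}\|f\|^2. \tag{5}$$

Let $\mu_f$ be a vague subsequential limit, on $[-c,\infty)$, of the spectral measures of $L_n$ at $P_nf$. For $t>0$ the function $e^{-t\lambda}$ vanishes at infinity, so the equality in (4) holds. Letting $t\downarrow0$ in (5) shows that $\mu_f$ has mass $\|f\|^2$. Then (5) gives $\int t^{-1}(1-e^{-t\lambda})\,d\mu_f\le\langle f,L_Wf\rangle$, and the integrand increases to $\lambda$ as $t\downarrow0$. ∎

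### B. Hub models

A *hub model* is an operator on $H\oplus\mathbb R^r$ of the form
$$M(f,w)=\Big(L_Wf-\sum_{a=1}^rw_av_a,\ \big(\lambda_aw_a-\langle v_a,f\rangle\big)_{a\le r}\Big), \tag{6}$$
with $v_a\in H^\circ$ and $\lambda_a\in\mathbb R$. It annihilates $(1,0)$, and $\gamma(M)$ denotes the bottom of its spectrum on $H^\circ\oplus\mathbb R^r$. Let $S_M(t)g$ be the first component of $e^{-tM}(g,0)$. Eliminating $w$ shows that $u=S_M(\cdot)g$ solves
$$\dot u(t)=-L_Wu(t)+\sum_a v_a\int_0^te^{-\lambda_a(t-s)}\langle v_a,u(s)\rangle\,ds. \tag{7}$$
The model is *rational* if, for some $q$, each $v_a$ is nonzero and takes a constant rational value $v_{aj}$ on each interval $(\frac{j-1}q,\frac jq]$.

**Lemma 2 (Hub models are dense).** Let $S$ be admissible with lower edge $b<\gamma(L_W)$. Given $T,\eta>0$ and finitely many $g\in H$, there is a rational hub model with $\gamma(M)>b$ such that $\sup_{t\le T}\|S_M(t)g-S(t)g\|\le\eta$ for each of these $g$.

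*Proof.* Both flows fix constants, so we work in $H^\circ$. Write $L=L_W|_{H^\circ}$ and $\gamma=\gamma(L_W)$. Each of the following four steps introduces an arbitrarily small error.

*Step 1: finitely many rates.* By uniqueness of Laplace transforms, $(\mu_{f+h}-\mu_{f-h})/4$ is bilinear in $(f,h)$. Hence $\mu_f=\langle f,E(\cdot)f\rangle$ for a positive operator-valued measure $E$ of total mass $\mathrm{Id}$, and $S(t)=\int e^{-t\lambda}dE$. By Cauchy–Schwarz, for bounded $\varphi$,
$$\Big\|\int\varphi\,dE\;g\Big\|^2\le\int\varphi^2\,d\mu_g. \tag{8}$$

For small $\theta>0$ put $b'=(1-\theta)b+\theta\gamma\in(b,\gamma)$. Map $\lambda\ge b$ to the largest of the points $\nu_j=b'+j\theta$, $0\le j\le\theta^{-2}$, that does not exceed $(1-\theta)\lambda+\theta\gamma$. This map tends pointwise to the identity as $\theta\to0$. By (8) and dominated convergence, we may replace $E$ by its image under the map. We can thus assume
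$$S(t)=\sum_je^{-t\nu_j}E_j,\qquad E_j\succeq0,\qquad\sum_jE_j=\mathrm{Id},\qquad\nu_j\ge b',$$
with $\sum_j\nu_jE_j\preceq(1-\theta)L+\theta\gamma\preceq L$.

*Step 2: dilation.* Let $Q_k$ be the conditional expectation on the finite partition generated by the dyadic intervals of length $2^{-k}$ and the sets $\{j2^{-k}\le d_W<(j+1)2^{-k}\}$. Then $Q_k\to\mathrm{Id}$ strongly. Moreover $\|Q_kL-LQ_k\|\to0$, because $T_W$ is compact and $d_W$ oscillates by at most $2^{-k}$ on each cell.

Fix $Q=Q_k$ with $k$ large. Then $QS(t)Qg$ is close to $S(t)g$ on $[0,T]$, and $\delta=\|QL-LQ\|$ is small and less than $b'-b$. Put $F=QH^\circ$.

We now use Naimark's dilation. The isometry $f\mapsto((QE_jQ)^{1/2}f)_j$ identifies $F$ with a subspace of $F'=\bigoplus_jF$. Let $\pi$ be the projection onto this subspace, and let $M'=\bigoplus_j\nu_j\mathrm{Id}\succeq b'$. On $F$,
$$\pi e^{-tM'}\pi=QS(t)Q,\qquad\pi M'\pi=QLQ-B\quad\text{with }B\succeq0 .$$

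*Step 3: absorbing $B$ in fast variables.* Define $M_R$ on $F'\oplus F$ by the quadratic form
$$(\xi,z)\mapsto\langle\xi,M'\xi\rangle+b'\|z\|^2+\|B^{1/2}\pi\xi-Rz\|^2 .$$
Then $M_R\succeq b'$, and its compression to $F\subset F'$ is $QLQ$. For $z=R^{-1}B^{1/2}\pi\xi$ we have $M_R(\xi,z)=(M'\xi,b'z)$. The map $\iota\xi=(\xi,z)$ therefore satisfies $\|M_R\iota-\iota M'\|=O(1/R)$. By Duhamel's formula, $e^{-tM_R}(\xi,0)\to(e^{-tM'}\xi,0)$ uniformly on $[0,T]$ as $R\to\infty$. Fix a large $R$.

*Step 4: reassembling.* With $Q^\perp=\mathrm{Id}-Q$, set
$$M=(M_R\oplus Q^\perp LQ^\perp)+QLQ^\perp+Q^\perp LQ .$$
This operator acts on the sum of $H^\circ$ and a finite-dimensional space, and its $H^\circ$ block is $L$. The last two terms together have norm $\delta$. Hence $M\succeq b'-\delta>b$, and by (3) these terms have a small effect on the flow.

Diagonalizing the finite-dimensional block puts $M$ in the form (6). A small perturbation of the $v_a$ in $H^\circ$ makes the model rational and keeps $\gamma(M)>b$. Its effect is again controlled by (3). ∎

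We next implement each variable $w_a$ by a small set of nodes. These nodes have very many friends and almost exactly as many enemies.

**Lemma 3 (Hub models as graphs).** Let $\bar G_n$ be tame with limit $W$, and let $M$ be a rational hub model. Let $b<\min(\bar\gamma,\gamma(M))$ and $\eta>0$, and let $\ell_n$ be positive integers with $\Delta_n^2/n\ll\ell_n\ll\Delta_n$.

For large $n$ there are a set $Z_n$ of $o(n)$ nodes and a signed graph $G_n$, obtained by adding $O(n\ell_n)$ edges to $\bar G_n$, with degrees $O(\Delta_n^2/\ell_n)$ and $\gamma(L_n)>b$. With $\chi_n=1-1_{Z_n}$, they satisfy, for all $g\in H$ and $T>0$,
$$\limsup_n\,\sup_{t\le T}\|\chi_n(e^{-tL_n}P_ng-S_M(t)g)\|\le\eta Te^{(|b|+1)T}\|g\| .$$

*Proof.* We drop the index $n$ from $\Delta,\ell,\chi$. Decreasing $\eta$, we may assume $\eta\le1$ and fix $b'$ with $b+\eta<b'<\min(\bar\gamma,\gamma(M))$.

*Step 1: construction.* Fix an integer $p$ such that all $p|v_{aj}|$ are even integers and $\sum_{a,j}2\sqrt{|v_{aj}|/(pq)}\le\eta/2$. Put
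$$\kappa=\Big\lfloor\frac{\Delta^2}{qp^2\ell}\Big\rfloor,\qquad N=\Big\lfloor\frac{n/q-2}{\kappa+r\ell}\Big\rfloor .$$
Then $\ell\ll\Delta\ll\kappa\ll n$, so $N\to\infty$ and $N\kappa\sim n/q$.

Choose a set $C_j$ of $N\kappa$ nodes inside each interval $(\frac{j-1}q,\frac jq]$. Among the remaining nodes choose disjoint sets $Z^1,\dots,Z^r$ of $N\ell$ nodes each, called *hubs*. Their union $Z_n$ has $o(n)$ nodes. Set
$$\psi_a=1_{Z^a}/\|1_{Z^a}\|,\qquad v_{a,n}=\sum_jv_{aj}1_{C_j},$$
so that $v_{a,n}\to v_a$ in $H$.

By Friedman's theorem [13], for each even $k$ and all large $N$ there is a simple $k$-regular graph on $N$ vertices whose adjacency matrix $X_k$ satisfies $\|X_k-\frac kN\mathbf 1\mathbf 1^\top\|\le2\sqrt k$. (The cases $k=0,2$ are trivial.) Replace each entry of $\operatorname{sign}(v_{aj})X_{p|v_{aj}|}$ by a constant $\ell\times\kappa$ block. Use the resulting matrix to place new edges between $Z^a$ and $C_j$.

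Each new edge contains exactly one hub. Each other node receives $O(\ell)$ new edges. Each hub receives $O(\kappa)$ new edges. Since $\sum_jv_{aj}=0$ and $v_a\ne0$, it receives equally many of each sign, and at least $\kappa$ of each.

Discard the new edges that join pairs already adjacent in $\bar G_n$. Every hub now has net degree $O(\Delta)$. At each hub of $Z^a$, discard $O(\Delta)$ further new edges of one sign, so that its net degree becomes $\lfloor\lambda_a\Delta\rfloor$. This is possible because $\kappa\gg\Delta$. The resulting graph $G_n$ satisfies the bounds on edges and degrees.

*Step 2: the Laplacian.* We claim that $\|L_n-\hat L_n\|\le\eta$ for large $n$, where
$$\hat L_n=\chi\bar L_n\chi+\sum_a\big(\lambda_a1_{Z^a}-\psi_a\otimes v_{a,n}-v_{a,n}\otimes\psi_a\big).$$
There are four contributions.

- The diagonal of $L_n$ is $\lambda_a+o(1)$ on $Z^a$. Elsewhere it differs from that of $\bar L_n$ by $O(\ell/\Delta)=o(1)$.
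- The old edges at hubs are negligible, since $\|1_{Z_n}T_{\bar W_n}\|\le\|T_{\bar W_n}-T_W\|+\sqrt{|Z_n|/n}\to0$.
- The discarded edges form a bipartite graph with degrees $O(\Delta)$ on one side and $O(\ell)$ on the other. Its adjacency matrix has norm $O(\sqrt{\Delta\ell})=o(\Delta)$.
- Replacing the block between $Z^a$ and $C_j$ by the constant $pv_{aj}/N$ costs at most $2\Delta^{-1}\sqrt{p|v_{aj}|\kappa\ell}\le2\sqrt{|v_{aj}|/(pq)}$. These errors sum to at most $\eta/2$.

The constant blocks, divided by $\Delta$, give $\sum_a(\psi_a\otimes v_{a,n}+v_{a,n}\otimes\psi_a)$ multiplied by $\frac p\Delta\sqrt{n\ell/N}$. This factor tends to $1$, which proves the claim.

*Step 3: the bottom of the spectrum.* Let $f_n\in H_n\cap H^\circ$ be unit vectors. Any subsequence has a further subsequence along which $h_n=\chi f_n$ converges weakly to some $f$ and $\langle\psi_a,f_n\rangle\to w_a$. Since $|Z_n|=o(n)$, we have $f\in H^\circ$.

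Write $h_n=P_nf+e_n$, so that $e_n\to0$ weakly. For large $n$,
$$\langle e_n,(\bar L_n-b')e_n\rangle\ge-|b'|\langle e_n,1\rangle^2\to0 .$$
By (1), the cross term between $P_nf$ and $e_n$ tends to zero. Therefore
$$\liminf\langle h_n,(\bar L_n-b')h_n\rangle\ge\langle f,(L_W-b')f\rangle .$$
Also $\lambda_a\ge\gamma(M)>b'$, $\|1_{Z^a}f_n\|\ge|\langle\psi_a,f_n\rangle|$ and $\langle v_{a,n},f_n\rangle\to\langle v_a,f\rangle$. It follows that
$$\liminf\langle f_n,(\hat L_n-b')f_n\rangle\ge\langle(f,w),(M-b')(f,w)\rangle\ge0 .$$
Hence $\liminf\gamma(L_n)\ge b'-\eta>b$. In particular, $L_n,\hat L_n\succeq-|b|-1$ for large $n$.

*Step 4: the flow.* Let $J_n(f,w)=\chi P_nf+\sum_aw_a\psi_a$. Then
$$\hat L_nJ_n(f,w)=\chi\bar L_n\chi P_nf-\sum_aw_av_{a,n}+\sum_a(\lambda_aw_a-\langle v_{a,n},f\rangle)\psi_a .$$
By (1), this differs from $J_nM(f,w)$ by $o(1)$. Apply Lemma 1 to $\hat L_n$ with $\xi=(g,0)$, noting that $\|J_n(g,0)-P_ng\|\to0$. Multiplying by $\chi$ and using (3) completes the proof. ∎

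### C. The threshold and the classification

**Theorem 1 (Edge threshold).** Let $\bar G_n$ be tame with limit $W$. Let $\Delta_n\ll D_n\le n$, and set
$$m_n^*=n+\frac{n\Delta_n^2}{D_n}.$$

(a) Suppose that $G_n$ differs from $\bar G_n$ in $m_n\ll m_n^*$ pairs of nodes, has degrees at most $D_n$, and satisfies (2). Then, for all $T>0$ and $H_n\ni g_n\to g$,
$$\sup_{t\le T}\|e^{-tL_n}g_n-e^{-tL_W}g\|\to0 .$$

(b) Let $m_n\gg m_n^*$, let $S$ be any admissible flow for $W$, and let $b<\bar\gamma$ be a lower edge of $S$. There are graphs $G_n$ with limit flow $S$ that converge to $W$ in cut norm. For large $n$, they are obtained from $\bar G_n$ by adding at most $m_n$ edges, have degrees at most $D_n$, and satisfy $\gamma(L_n)>b$. The number of added edges is also $o(n\Delta_n)$. Moreover, there are sets $Z_n$ of $o(n)$ nodes such that, for all $T>0$ and $H_n\ni g_n\to g$,
$$\sup_{t\le T}\|(1-1_{Z_n})(e^{-tL_n}g_n-S(t)g)\|\to0. \tag{9}$$

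*Proof.* (a) We apply Lemma 1 with $J_n=P_n$ and core $L^\infty(I)$. By (1), it suffices to find, for each bounded $f$, vectors $f_n\to f$ with $(L_n-\bar L_n)f_n\to0$. Let $k_i$ be the number of modified pairs containing node $i$.

Along the indices with $\Delta_n^2\le D_n$, we have $m_n=o(n)$. Let $f_n$ equal $P_nf$ where $k_i=0$, and zero elsewhere. Then $f_n\to f$ and $(L_n-\bar L_n)f_n=0$.

Along the other indices, $m_nD_n=o(n\Delta_n^2)$. Take $f_n=P_nf$. For large $n$ we have $k_i\le D_n+K\Delta_n\le2D_n$, so
$$\|(L_n-\bar L_n)f_n\|^2\le\frac{16\|f\|_\infty^2}{n\Delta_n^2}\sum_ik_i^2\le64\|f\|_\infty^2\frac{m_nD_n}{n\Delta_n^2}\to0 .$$

(b) The quantity $1+\Delta_n^2/D_n$ is of smaller order than both $\Delta_n$ and $m_n/n$. We can therefore choose integers $\ell_n$ with
$$1+\Delta_n^2/D_n\ll\ell_n\ll\min(\Delta_n,m_n/n).$$
They satisfy the assumption of Lemma 3. Moreover $n\ell_n\ll\min(m_n,n\Delta_n)$ and $\Delta_n^2/\ell_n\ll D_n$.

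Let $g^1,g^2,\dots$ be dense in $H$, and recall that $b<\bar\gamma\le\gamma(L_W)$. For each $k$, Lemmas 2 and 3 give an index $n_k$ and graphs $G_{n,k}$, $n\ge n_k$, with the following properties:

- at most $\min(m_n,n\Delta_n/k)$ edges are added, and degrees are at most $D_n$;
- $|Z_n|\le n/k$ and $\gamma(L_n)>b$;
- $\|\chi_n(e^{-tL_n}P_ng^j-S(t)g^j)\|\le1/k$ for all $t\le k$ and $j\le k$.

Take $n_k$ increasing, and put $G_n=G_{n,k}$ for $n_k\le n<n_{k+1}$. All the flows involved have norm at most $e^{|b|t}$, so (9) follows by density.

On $Z_n$ the error is bounded in $H$ and supported on a set of vanishing measure. It tends to zero weakly, and also in $L^1$, so $S$ is the limit flow. Convergence in cut norm holds because $o(n\Delta_n)$ edges were added. ∎

Without a degree cap, that is, for $D_n=n$, the threshold is $n+\Delta_n^2$. This is of smaller order than $n\Delta_n$ at every sparsity level. By Proposition 1, the opposing model tolerates any $o(n\Delta_n)$ modifications.

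Tame sequences exist for every $W$ when $\Delta_n\gg\log n$. Proposition 2 and Theorem 1(b) therefore give the following classification.

**Theorem 2 (All limits).** Let $W$ be a signed graphon and $\log n\ll\Delta_n\ll n$. A family $S$ is the limit flow of some sequence of signed graphs converging to $W$ in cut norm if and only if it is admissible for $W$. In particular, the dynamics of a bounded kernel $U$ arises in this way if and only if $L_U\preceq L_W$.

Every signed graphon satisfies $U\le1$. Hence an Erdős–Rényi graph with a vanishing fraction of added edges can imitate any signed graphon. If $L_U\succeq0$, we can take $b=0<\bar\gamma=1$, and the modified graphs still reach consensus.

**Remark 1 (The assumptions of [3]).** Under (2), operator-norm convergence gives the graphon equation without a degree bound, by Lemma 1 and $\|L_Uf\|\le2\|T_U\|\|f\|_\infty$. Cut-norm convergence with degrees $O(\Delta_n)$ also gives it, since for bounded $f$ the function $(L_{W_n}-L_W)P_nf$ is then bounded in $L^\infty$ and tends to zero in $L^1$. By Theorem 1(b), the bound $O(\Delta_n)$ in this second statement cannot be replaced by any $D_n\gg\Delta_n$.

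## IV. Limits of solutions for sampled graphs

We now sample from a possibly unbounded kernel $W$, as in [4]. Let $W^{\varepsilon}$ be its truncation to $[-1/\varepsilon,1/\varepsilon]$, where $\varepsilon=\varepsilon_n$. Let $X_1\le\dots\le X_n$ be the order statistics of independent uniform points. Given these points, the entries $A_{ij}$, $i<j$, are independent. Each equals $\operatorname{sign}W(X_i,X_j)$ with probability $\varepsilon|W^\varepsilon(X_i,X_j)|$, and zero otherwise. Set $\Pi_nF=\sum_iF(X_i)1_{I_i}$.

**Lemma 4 (Sampling error).** For $F\in H$, we have $\mathbb E\|\Pi_nF\|^2=\|F\|^2$, $\mathbb E\|\Pi_nF-F\|^2\to0$, and
$$\mathbb E\|L_n\Pi_nF-\Pi_nL_{W^\varepsilon}F\|^2\le\frac1{\Delta_n}\iint|W^\varepsilon(x,y)|(F(x)-F(y))^2\,dx\,dy. \tag{10}$$

*Proof.* The identity is immediate. The limit holds for continuous $F$ by the Glivenko–Cantelli theorem, and extends to $H$ by the identity.

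The left side of (10) does not depend on the order of the nodes, so we may use the unordered points. Given that a node lies at $x$, its entry of $L_n\Pi_nF$ is $1/n$ times a sum of $n-1$ independent terms. Each term has mean $L_{W^\varepsilon}F(x)$ and second moment $\sigma^2(x)=\varepsilon^{-1}\int|W^\varepsilon(x,y)|(F(x)-F(y))^2dy$. The mean square error is thus at most $\sigma^2(x)/n$. Integrate over $x$. ∎

Our example is the following. Put $\beta=10^{-4}$, $Y=(0,\beta]$, $C_+=(\frac13,\frac23]$, $C_-=(\frac23,1]$ and $C=C_+\cup C_-$. Let
$$a(x)=\sqrt{\beta/x}\;1_Y(x),\qquad\omega=2\cdot1_{C_+}-1_{C_-},$$
and define
$$W_*(x,y)=W_*(y,x)=a(x)\omega(y)\ \text{ for }(x,y)\in Y\times C,\qquad W_*=1\ \text{ elsewhere.} \tag{11}$$
The set $\{|W_*|>s\}$ has measure $O(s^{-2})$. Hence $W_*$ lies in weak $L^2$, and in $L^p$ for every $p<2$.

The graphon equation for $W_*$ is well posed. Let $Rf=f-3\langle\omega,f\rangle1_Y$, which defines a bounded invertible operator. Let $W_0$ be the indicator of the region called "elsewhere" in (11). Using $\int\omega=\frac13$ and $\int a=2\beta$, we compute
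$$L_{W_*}=\tfrac13R^*aR+L_{W_0}+2\beta\,\omega-6\beta\,\omega\otimes\omega ,$$
where $a$ and $\omega$ act by multiplication. Thus $L_{W_*}$ is self-adjoint and bounded below on its maximal domain $\{f:aRf\in H\}$. The bounded functions $f$ that equal $3\langle\omega,f\rangle$ near $0$ form a core.

Let $M_*$ be the operator (6) with $W=W_*$, $r=1$, $\lambda_1=\frac13$ and $v_1=v:=\sqrt\beta\,(1_{C_+}-1_{C_-})$.

**Proposition 3 (Consensus).** If $n\varepsilon_n^2\gg\log n$, graphs sampled from $W_*$ satisfy $\gamma(L_n)\ge\frac18$ with probability tending to one.

*Proof.* Let $\tilde L_n=\mathbb E[L_n\mid X]$. Given $X$, the matrix $\Delta_n(L_n-\tilde L_n)$ is a sum of independent centered symmetric matrices, one for each pair of nodes. They have norm at most $2$, and their total variance has norm at most $2n$. The matrix Bernstein inequality [14] gives
$$\mathbb P\big(\Delta_n\|L_n-\tilde L_n\|\ge s\big)\le2n\exp\Big(-\frac{s^2}{4n+4s/3}\Big).$$
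Hence $\|L_n-\tilde L_n\|\to0$ in probability.

Let $\mu$ be the empirical measure of the $X_i$. On $Y$ put $a_+=\min(2a,1/\varepsilon)$, $a_-=\min(a,1/\varepsilon)$ and $\rho=1+a_+-a_-$. Then $1\le a_-\le a_+$ and $1\le\rho\le a_+$. Regard a unit vector $f\in H_n\cap H^\circ$ as a function of the points $X_i$. We have
$$\langle f,\tilde L_nf\rangle=1+\int_Y\int_C(W_*^\varepsilon(x,y)-1)(f(x)-f(y))^2\,d\mu(y)\,d\mu(x).$$

Here $|W_*^\varepsilon-1|\le2a_+$. Since $\mu(C_\pm)=\frac13+o(\varepsilon)$ in probability, $\int_C(W_*^\varepsilon-1)\,d\mu(y)=\rho/3-1+o(1)$ uniformly on $Y$. Expanding the square gives
$$\langle f,\tilde L_nf\rangle\ge1-o(1)+\int_Y\Big[\Big(\frac\rho3-1\Big)f^2-4a_+|f|-2a_+\Big]d\mu .$$
Use $4a_+|f|\le\rho f^2/6+24a_+^2/\rho$ and $a_+\le a_+^2/\rho$ to obtain
$$\gamma(\tilde L_n)\ge\tfrac16-26\int_Y\frac{a_+^2}\rho\,d\mu-o(1).$$

The integrand is at most $\varepsilon^{-2}$ everywhere, and at most $4a$ for $x>4\beta\varepsilon^2$. The integral therefore has mean at most $4\beta+8\beta=12\beta$, and variance at most $12\beta/(n\varepsilon^2)\to0$. Finally, $\frac16-312\beta>\frac18$. ∎

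**Proposition 4 (Emergence of a hub variable).** Let $\zeta=(\varepsilon\sqrt\beta)^{-1}1_{(0,\beta\varepsilon^2]}$, a unit vector. For $f$ in the core above and $w\in\mathbb R$, there are $F=F_\varepsilon\in H$ such that, as $\varepsilon\to0$,
$$\|F-f-w\zeta\|\to0,\qquad\big\|L_{W_*^\varepsilon}F-(L_{W_*}f-wv)-(w/3-\langle v,f\rangle)\zeta\big\|\to0 .$$

*Proof.* Put $f_\pm=\int_{C_\pm}f$, and set $F=f$ for $x>4\beta\varepsilon^2$. For $x\le4\beta\varepsilon^2$, let $\theta=\min(1,\varepsilon a(x))\in[\frac12,1]$. At such points,
$$L_{W_*^\varepsilon}F(x)=\frac{F(x)}3-\int_0^{1/3}F+\frac1\varepsilon\Big(\frac{1-\theta}3F(x)-f_++\theta f_-\Big). \tag{12}$$
We define $F$ on three regions. In total, $\int|F-f|$ will be $O(\varepsilon)$.

- Where $\theta\le1-\sqrt\varepsilon$, set $F=3(f_+-\theta f_-)/(1-\theta)$. The bracket in (12) vanishes. Both $F$ and (12) are $O(\varepsilon^{-1/2})$, on a set of measure $O(\varepsilon^2)$.
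- Where $1-\sqrt\varepsilon<\theta<1$, set $F=0$. Then (12) is $O(\varepsilon^{-1})$, on a set of measure $O(\varepsilon^{5/2})$.
- Where $\theta=1$, that is, on $(0,\beta\varepsilon^2]$, set $F=w\zeta$. Then (12) equals $(w/3-\langle v,f\rangle)\zeta+O(1)$.

The first two regions are negligible in $H$. On $(4\beta\varepsilon^2,\frac13]$ we have $L_{W_*^\varepsilon}F-L_{W_*}f=-\int(F-f)=O(\varepsilon)$. On $C_\pm$, the values $F=w\zeta$ contribute $\mp w\sqrt\beta=-wv$ to this difference, and all other contributions are $O(\sqrt\varepsilon)$. ∎

**Theorem 3 (Integrability threshold).** Let $G_n$ be sampled from a kernel $W$, with $1\ll\Delta_n\ll n$. Let $g\in H$, $T>0$ and $u_n(t)=e^{-tL_n}\Pi_ng$.

(a) If $W\in L^2(I^2)$ and $d_W$ is bounded below, then for all $c,\eta>0$,
$$\mathbb P\Big(L_n\succeq-c\ \text{ and }\ \sup_{t\le T}\|u_n(t)-e^{-tL_W}g\|>\eta\Big)\to0 .$$

(b) If $W=W_*$ and $\Delta_n\gg\sqrt{n\log n}$, then $\mathbb P(\gamma(L_n)\ge\frac18)\to1$ and
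$$\sup_{t\le T}\|u_n(t)-S_{M_*}(t)g\|_{L^1}\to0\quad\text{in probability.}$$
For $g=v$, the limit $S_{M_*}(\cdot)g$ differs from the solution of the graphon equation.

*Proof.* Lemma 1 also applies when its hypotheses hold in probability. To see this, choose a countable subset of the core that is dense in the graph norm. From any subsequence, extract a further one along which the hypotheses hold almost surely on this subset. Then apply the lemma to the indices with $L_n\succeq-c$. By Lemma 4, we may replace the initial condition $\Pi_ng$ by $P_ng$.

(a) Here $T_W$ is bounded and $d_W\in H$. Hence $L_W$ is self-adjoint and bounded below, with core $L^\infty(I)$. For bounded $f$, the right side of (10) is $O(1/\Delta_n)$, and
$$\|L_{W^\varepsilon}f-L_Wf\|\le2\|f\|_\infty\|W^\varepsilon-W\|_{L^2}\to0 .$$
Apply Lemma 1 with $J_n=P_n$ and $f_n=\Pi_nf$.

(b) The first claim is Proposition 3. Set $J_n(f,w)=P_nf+w\Pi_n\zeta$. Since $n\varepsilon^2\to\infty$, we have $\|\Pi_n\zeta\|\to1$ and $\|\Pi_n\zeta\|_{L^1}\to0$ in probability.

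Take $f_n=\Pi_nF$, with $F$ from Proposition 4. The right side of (10) is at most $4\|F\|^2/(n\varepsilon^2)\to0$. Lemma 4 and Proposition 4 thus verify the hypotheses of Lemma 1 for $M_*$. The component along $\Pi_n\zeta$ vanishes in $L^1$, which gives the convergence.

For large $z$, the Laplace transforms of $S_{M_*}(t)v$ and $e^{-tL_{W_*}}v$ are
$$\Big(z+L_{W_*}-\frac{v\otimes v}{z+1/3}\Big)^{-1}v\qquad\text{and}\qquad(z+L_{W_*})^{-1}v .$$
Their equality would force $\langle v,(z+L_{W_*})^{-1}v\rangle=0$. This is impossible, because the resolvent is positive definite. ∎

The cause is that edge probabilities saturate at one. In $W_*$, an individual near $0$ has twice as much friendship as hostility towards $C$. In the graph, about $\beta\Delta_n^2/n$ individuals are joined to all of $C$, and for them the two cancel.

## V. An example with one hub

Let $\bar G_n$ be an Erdős–Rényi graph with $\log n\ll\Delta_n\ll\sqrt n$, and let $s=1_{(0,1/2]}-1_{(1/2,1]}$ describe two parties. From the initial condition $s$, the graphon $W\equiv1$ predicts $u(t)=e^{-t}s$.

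Rewire only node $1$. Make it a friend of the nodes $2,\dots,j_n$ and an enemy of all the others, with $j_n$ chosen so that its net degree is $k_n\sim n/\Delta_n$. The graphs still converge to $W\equiv1$ in cut norm.

Let $s_n\in H_n$ be the new first row of $A$, so that $s_n\to s$. Put $\psi=\sqrt n\,1_{I_1}$, $\chi=1-1_{I_1}$, $R_n=\sqrt n/\Delta_n\to\infty$ and $\theta_n=n/(k_n\Delta_n)\to1$. Almost surely, up to an error $o(1)\|f\|^2$,
$$\langle f,L_nf\rangle=\|\chi f\|^2-\langle1,f\rangle^2-\theta_n\langle s_n,f\rangle^2+\theta_n^{-1}\big(R_n\langle\psi,f\rangle-\theta_n\langle s_n,f\rangle\big)^2 .$$
In particular, (2) holds. The vectors $f_n=\chi P_nf+R_n^{-1}\theta_n\langle s_n,f\rangle\psi$ converge to $f$ and annihilate the last square. By Lemma 1, the solutions converge in $H$, on bounded time intervals, to those generated by
$$\mathrm{Id}-1\otimes1-s\otimes s=L_U,\qquad U(x,y)=1+s(x)s(y).$$

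This kernel describes two disconnected communities, and its solution from $s$ is $u(t)=s$. The hub's equilibrium opinion is of order $\Delta_n$, which offsets the weight $1/\Delta_n$ that each neighbor gives to it.

## VI. Conclusion

On sparse signed graphs, the cut-norm limit determines the opposing dynamics, but it gives only a one-sided bound on the initial slope of the repelling dynamics. The convergence theorems of [2], [3] for the repelling model therefore cannot be extended to cut-norm convergence with degrees of larger order than $\Delta_n$. For Laplacians that are bounded below, they extend to $o(n+n\Delta_n^2/D_n)$ modified edges and to graphs sampled from kernels in $L^2$. They fail for budgets of larger order and for kernels in weak $L^2$.

We have not determined which admissible flows are attainable when the number of modified edges is a fixed multiple of the threshold.
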